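# On Linear Inference Rules for Mixed Integer Conic Programs: A Characterization of the Orthant and the Second-Order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Sublinear inequalities for a disjunctive conic set $\{x\in\mathcal K: Ax\in\mathcal B\}$ are defined through linear maps that turn valid inequalities into valid inequalities for every choice of $\mathcal B$. We ask whether such linear rules are *complete*, that is, whether together with conic domination they yield every implication between two inequalities that holds for all $\mathcal B$ and all values of their common right hand side. We assume that the premise is coercive, which is automatic when $\mathcal K\cap\mathrm{Ker}(A)=\{0\}$. We prove that linear rules are complete for all $A$ if and only if the regular cone $\mathcal K$ is linearly isomorphic to a nonnegative orthant or a second-order cone. Every other regular cone admits a map $A$ with two rows for which linear rules fail to be complete even up to a constant factor. With one row, they are complete for every regular cone. We also show that, for maps with $\mathcal K\cap\mathrm{Ker}(A)=\{0\}$, a conic form of the Blackwell–Sherman–Stein theorem holds for the same two families of cones and for no others.

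**Keywords** Valid inequalities · Sublinear inequalities · Positive linear maps · Second-order cone · Mixed integer conic programming

## 1 Introduction

Let $\mathcal K$ be a regular (closed, convex, pointed and full-dimensional) cone in an $n$-dimensional Euclidean space $E$. A linear map $A:E\to\mathbb R^m$ and a set $\mathcal B\subseteq\mathbb R^m$ determine the *disjunctive conic set*

$$\mathcal S(A,\mathcal K,\mathcal B):=\{x\in\mathcal K:\ Ax\in\mathcal B\}.$$

Such sets model the feasible regions of mixed integer conic programs and many of their relaxations. All of the nonconvexity resides in $\mathcal B$, which is usually hard to work with. It is therefore useful to know what can be deduced from a valid inequality by looking at $A$ and $\mathcal K$ alone.

For the nonnegative orthant $\mathbb R^n_+$, such deductions go back to the subadditive inequalities of Johnson [10], and they are closely tied to cut-generating functions [6,7]. Kılınç-Karzan [12] extended Johnson's framework to all regular cones and introduced $\mathcal K$-sublinear inequalities. Behind the definition are linear maps

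$$Zy=y+\langle u,y\rangle\alpha,\qquad u\in\mathrm{Ker}(A),\tag{1}$$

that send the dual cone $\mathcal K^*$ into itself. For such a map, validity of $\langle\mu,x\rangle\ge\mu_0$ implies validity of $\langle Z\mu,x\rangle\ge\mu_0$, whatever $\mathcal B$ and $\mu_0$ are. A valid inequality is $\mathcal K$-sublinear when none of these maps with $\alpha$ on an extreme ray of $\mathcal K^*$ improves it.

Kılınç-Karzan and Steffy [13] examined two cones in detail and found very different behavior. Over $\mathbb R^n_+$, a nontrivial valid inequality can be strengthened to a sublinear one by a formula that does not involve $\mathcal B$. Over the second-order cone $\mathcal L^n$ with $n\ge3$, every valid inequality is already sublinear, so the maps in the definition improve nothing.

Those papers study whether sublinear inequalities describe the convex hull. We ask instead how much the underlying method can deduce. Say that $\mu$ *entails* $\nu$ if, for all $\mathcal B$ and $\mu_0$, validity of $\langle\mu,x\rangle\ge\mu_0$ implies validity of $\langle\nu,x\rangle\ge\mu_0$. Call any linear map that sends $\mathcal K^*$ into itself and fixes the rows of $A$ a *linear rule*. Our question is the following.

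> For which cones is every entailment obtained from a linear rule followed by conic domination?

To exclude a simple obstruction caused by unattained infima, we take $\mu$ to be *coercive*, meaning positive on the nonzero vectors of $\mathcal K\cap\mathrm{Ker}(A)$. We prove that the answer consists of exactly the two cones treated in [13]: up to isomorphism, $\mathcal K$ must be $\mathbb R^n_+$ or $\mathcal L^n$. No smoothness or facial assumption on $\mathcal K$ is made. We also obtain the following refinements.

- Over $\mathcal L^n$, when $A$ has rank at least two, a single map of the form (1) suffices, provided that $\alpha$ may be any vector.
- For every other cone there is a two-row map $A$ on which linear rules lose an unbounded factor. This covers the semidefinite cones of order at least three, all nonsimplicial polyhedral cones, and even $\mathcal L^3\times\mathbb R_+$.
- Two rows is the exact threshold, since linear rules are complete for every cone when there is one row.

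Linear certificates have been studied in several neighboring problems. Positive maps certify containment of spectrahedra [3,9]. Fritz, Netzer and Thom [8] showed that the usual certificate is exact for a fixed polyhedral cone and all spectrahedra only when that cone is simplicial. Leclère [15] recently characterized the exactness of affine recourse in robust linear programs for all right hand sides, using the theorem of Aubrun et al. [1] on tensor products of cones. There too the answer is that one of two cones must be simplicial. In these results one side of the problem may be varied freely. In our problem the premise and the conclusion share both $\mathcal K$ and $A$, so the counterexamples from those settings are not available, and the answer is different. The two families that we obtain recall the two classical sources of norm-preserving extensions, $\ell_\infty$-spaces [18] and Euclidean spaces [11]. Our proofs use none of these results.

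Section 2 fixes the notation and defines entailment and linear rules. Section 3 contains two results for general cones. Section 4 proves completeness for $\mathbb R^n_+$ and $\mathcal L^n$, and Section 5 proves the converse. Section 6 gives the corresponding theorem for points of convex hulls.

## 2 Notation and Preliminaries

We write $\mathrm{int}(\cdot)$, $\partial$ and $\mathrm{conv}(\cdot)$ for interior, boundary and convex hull, and $A^*$ for the conjugate of a linear map $A$. The dual cone is $\mathcal K^*=\{y:\langle y,x\rangle\ge0\ \ \forall x\in\mathcal K\}$, and $\mu\preceq\nu$ means $\nu-\mu\in\mathcal K^*$. The set of nonzero vectors on extreme rays of $\mathcal K$ is $\mathrm{Ext}(\mathcal K)$. We often use that a closed pointed convex cone is generated by its extreme rays. Two cones are *isomorphic* if a linear bijection maps one onto the other. Finally, $\mathcal L^n=\{x\in\mathbb R^n:x_n\ge\|(x_1,\dots,x_{n-1})\|\}$, where $\|\cdot\|$ is the Euclidean norm.

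### 2.1 Entailment and Linear Rules

We abbreviate $\langle\mu,x\rangle\ge\mu_0$ by $(\mu;\mu_0)$ and allow $\mu=0$. With $\mu\in E$ we associate

$$v_\mu(b):=\inf\{\langle\mu,x\rangle:\ Ax=b,\ x\in\mathcal K\},\qquad D_\mu:=\{\lambda\in\mathbb R^m:\ A^*\lambda\preceq\mu\}.$$

By the separation theorem, $\mu$ is coercive if and only if $\mu\in\mathrm{int}(\mathcal K^*)+\mathrm{Im}(A^*)$. This is the strict form of condition (A.0) of [12,13]. For coercive $\mu$, the function $v_\mu$ is finite, convex and positively homogeneous on $A(\mathcal K)$, and the infimum is attained there.

We say that $A$ has *bounded fibers* if $\mathcal K\cap\mathrm{Ker}(A)=\{0\}$. In that case every $\mu$ is coercive, and $\mathrm{Im}(A^*)$ meets $\mathrm{int}(\mathcal K^*)$.

**Definition 1** *(Entailment)* Given $A$ and $\mathcal K$, the vector $\mu$ *entails* $\nu$ if for all $\mathcal B\subseteq\mathbb R^m$ and $\mu_0\in\mathbb R$, the inequality $(\nu;\mu_0)$ is valid for $\mathcal S(A,\mathcal K,\mathcal B)$ whenever $(\mu;\mu_0)$ is.

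**Lemma 1** *The following are equivalent: (i) $\mu$ entails $\nu$; (ii) $v_\mu\le v_\nu$; (iii) $v_\mu(Ax)\le\langle\nu,x\rangle$ for all $x\in\mathcal K$. If $\mu$ is coercive, they are also equivalent to $D_\mu\subseteq D_\nu$.*

*Proof* The inequality $(\mu;\mu_0)$ is valid exactly when $\mu_0\le v_\mu(b)$ for all $b\in\mathcal B$. Hence (ii) implies (i), and singletons $\mathcal B$ give the converse. Statement (iii) is (ii) with the definition of $v_\nu$ written out. For coercive $\mu$, conic duality [2] gives $v_\mu(Ax)=\sup_{\lambda\in D_\mu}\langle A^*\lambda,x\rangle$ on $\mathcal K$. Then (iii) says that $A^*\lambda\preceq\nu$ for all $\lambda\in D_\mu$. □

**Definition 2** *(Linear rules)* A *linear rule* is an element of

$$\mathcal Z(A,\mathcal K):=\{Z:E\to E\text{ linear}:\ Z\mathcal K^*\subseteq\mathcal K^*,\ ZA^*=A^*\}.$$

The pair $(A,\mathcal K)$ is *complete* if, whenever a coercive $\mu$ entails $\nu$, some $Z\in\mathcal Z(A,\mathcal K)$ satisfies $Z\mu\preceq\nu$.

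The conditions on $Z$ are equivalent to $Z^*\mathcal K\subseteq\mathcal K$ and $AZ^*=A$. Thus $Z^*$ maps every set $\mathcal S(A,\mathcal K,\mathcal B)$ into itself, and $Z\mu\preceq\nu$ always implies that $\mu$ entails $\nu$. This is the argument applied to the maps (1) in [13, Proposition 1]. The set $\mathcal Z(A,\mathcal K)$ is convex and closed under composition, and its elements preserve $\preceq$. So nothing is gained by iterating or averaging rules.

If $A$ has bounded fibers, then $\mathcal Z(A,\mathcal K)$ is compact. Indeed, it is closed, and for $\gamma\in\mathrm{Im}(A^*)\cap\mathrm{int}(\mathcal K^*)$ each $Z^*$ maps the compact spanning set $\{x\in\mathcal K:\langle\gamma,x\rangle=1\}$ into itself.

*Remark 1* These notions depend on $A$ only through $\mathrm{Ker}(A)$, and they are preserved by linear changes of coordinates. Moreover, adding the same vector $A^*\lambda$ to $\mu$ and $\nu$ affects neither coercivity, nor entailment, nor the relation $Z\mu\preceq\nu$. We call this operation a *shift*. A coercive $\mu$ can always be shifted into $\mathrm{int}(\mathcal K^*)$. ◇

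*Remark 2* Coercivity cannot simply be dropped. Take $\mathcal K=\mathcal L^3$, $Ax=x_1$ and $\mu=(0,-1,1)$. Then $v_\mu\equiv0$, although the infimum is not attained for $b\neq0$, and so $\mu$ entails $0$. If $Z\mu\preceq0$, then $Z\mu=0$ because $\mu\in\mathcal K^*$. Hence $Z^*$ maps $\mathcal K$ into the ray through $(0,1,1)$, which contradicts $AZ^*=A$. ◇

## 3 Entailment for General Regular Cones

We first show that a single row never distinguishes one cone from another.

**Proposition 1** *If $A$ has rank at most one, then $(A,\mathcal K)$ is complete for every regular cone $\mathcal K$.*

*Proof* After a shift, let $\mu\in\mathrm{int}(\mathcal K^*)$ entail $\nu$. If $A=0$, then $\nu\in\mathcal K^*$ and $Z=0$ works. Otherwise we may assume that $Ax=\langle a,x\rangle$ and that $a$ takes a positive value on $\mathcal K$. Let $x^+$ attain $p:=v_\mu(1)>0$.

If $a\in\mathcal K^*$, put $Z^*x=\langle a,x\rangle x^+$. Then $Z$ is a linear rule, and $Z\mu=pa\preceq\nu$ by Lemma 1(iii).

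If $a\notin\mathcal K^*$, let $x^-$ attain $q:=v_\mu(-1)>0$. Then $v_\mu(b)=\max\{pb,-qb\}$, so $\nu-pa$ and $\nu+qa$ lie in $\mathcal K^*$. The map

$$Z^*x=\frac{\langle\nu+qa,x\rangle\,x^++\langle\nu-pa,x\rangle\,x^-}{p+q}$$

sends $\mathcal K$ into itself. It satisfies $\langle a,Z^*x\rangle=\langle a,x\rangle$ and $\langle\mu,Z^*x\rangle=\langle\nu,x\rangle$. □

The next lemma supplies entailed inequalities without constructing a rule. It is a version of the standard description of concave envelopes in Choquet theory (see [19, Section 3]).

**Lemma 2** *Let $\mu\in\mathcal K^*$, and suppose that $f(x):=v_\mu(Ax)$ is upper semicontinuous on $\mathcal K$. For every $x\in\mathcal K\setminus\{0\}$ and $\varepsilon>0$, there are a vector $\nu$ entailed by $\mu$ and points $x^1,\dots,x^k\in\mathcal K\setminus\{0\}$ such that*

$$x=\sum_i x^i\qquad\text{and}\qquad\langle\nu,x\rangle\le\sum_i f(x^i)+\varepsilon .$$

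*Proof* Choose $\gamma\in\mathrm{int}(\mathcal K^*)$ with $\langle\gamma,x\rangle=1$. Since $0\le f\le\langle\mu,\cdot\rangle$ on $\mathcal K$, the set

$$H:=\{(w,t):\ w\in\mathcal K,\ \langle\gamma,w\rangle=1,\ 0\le t\le f(w)\}$$

is compact, and so is $\mathrm{conv}(H)$. Let $h$ be the largest number with $(x,h)\in\mathrm{conv}(H)$. Write $(x,h)=\sum_ip_i(w^i,t_i)$ as a convex combination of points of $H$ with positive weights, and put $x^i=p_iw^i$. Then $h\le\sum_if(x^i)$.

Now separate $(x,h+\varepsilon)$ from $\mathrm{conv}(H)$. We obtain $(\xi,s)$ with

$$\langle\xi,w\rangle+st<\langle\xi,x\rangle+s(h+\varepsilon)\qquad\forall(w,t)\in\mathrm{conv}(H).$$

The point $(x,h)$ shows that $s>0$, so we may take $s=1$. Set $\nu:=(\langle\xi,x\rangle+h+\varepsilon)\gamma-\xi$. Then $\langle\nu,x\rangle=h+\varepsilon$, and $f\le\langle\nu,\cdot\rangle$ on $\mathcal K$ by homogeneity. By Lemma 1, $\mu$ entails $\nu$. □

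## 4 Completeness of Linear Rules for $\mathcal K=\mathbb R^n_+$ and $\mathcal K=\mathcal L^n$

For the orthant, it is enough to observe that the strengthening in [13, Proposition 3] is carried out by a linear rule.

**Proposition 2** *The pair $(A,\mathbb R^n_+)$ is complete for every $A$.*

*Proof* Let a coercive $\mu$ entail $\nu$. For each unit vector $e_i$, let $x^i$ attain $v_\mu(Ae_i)$, and define $Z^*e_i=x^i$. Then $Z$ is a linear rule, and $(Z\mu)_i=v_\mu(Ae_i)\le\nu_i$ by Lemma 1. □

This proof treats the extreme rays independently, which is impossible for $\mathcal L^n$ with $n\ge 3$. We use reflections instead.

Consider the quadratic form $x_n^2-\sum_{i<n}x_i^2$ on $\mathrm{Ker}(A)$. Either it is negative definite, or it takes a positive value, or it is negative semidefinite with a one-dimensional radical. In the first two cases, we diagonalize it on $\mathrm{Ker}(A)$ and on the orthogonal complement with respect to the form. In the third, we split off a negative definite complement of the radical in $\mathrm{Ker}(A)$ and complete the radical to a hyperbolic plane. By Remark 1, we may therefore assume that $(A,\mathcal K)$ has one of the following forms, where $s,t$ are scalars and $w,z$ are possibly empty blocks:

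$$\begin{array}{lll}
\text{(I)}&\mathcal K=\{(t,w,z):\ t\ge\|(w,z)\|\},&Ax=(t,w);\\[2pt]
\text{(II)}&\mathcal K=\{(t,w,z):\ t\ge\|(w,z)\|\},&Ax=w;\\[2pt]
\text{(III)}&\mathcal K=\{(s,t,w,z):\ s,t\ge0,\ 2st\ge\|(w,z)\|^2\},\quad&Ax=(s,w).
\end{array}$$

In each case $\mathcal K^*=\mathcal K$ for the dot product. Let $[x,y]=\langle Jx,y\rangle$ be the symmetric bilinear form with $[x,x]=t^2-\|(w,z)\|^2$ in (I) and (II), and $[x,x]=2st-\|(w,z)\|^2$ in (III).

**Lemma 3** *Let $\mu,\eta\in E$ and $d=\eta-\mu$. Suppose that*

$$Jd\in\mathrm{Ker}(A),\qquad[d,d]<0,\qquad[\eta,\eta]\ge[\mu,\mu].\tag{2}$$

*Then $Zy:=y+\frac{[d,y]}{[d,\mu]}\,d$ is a linear rule of the form (1), and $Z\mu=\eta$.*

*Proof* Expanding $[\eta,\eta]$ gives $2[d,\mu]\ge-[d,d]>0$. So $Z$ is well defined, and $Z\mu=\eta$. Since $Jd\in\mathrm{Ker}(A)$, the map $Z$ has the form (1) and fixes $\mathrm{Im}(A^*)$ pointwise.

The reflection $Ry=y-2\frac{[d,y]}{[d,d]}d$ preserves the form, so it maps $\mathcal K$ onto $\mathcal K$ or $-\mathcal K$. It fixes the hyperplane $\{y:[d,y]=0\}$ pointwise, and this hyperplane meets $\mathrm{int}(\mathcal K)$ because $[d,d]<0$. Hence $R\mathcal K=\mathcal K$. Finally, $Z=(1-\omega)\mathrm{Id}+\omega R$ with $\omega=-[d,d]/(2[d,\mu])\in(0,1]$. □

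**Proposition 3** *For $n\ge3$, the pair $(A,\mathcal L^n)$ is complete for every $A$. If $A$ has rank at least two, the rule in Definition 2 can be chosen of the form (1), with $\alpha\in E$.*

*Proof* By Proposition 1, we may assume that the rank is at least two, so the block $w$ is nonempty. Let a coercive $\mu$ entail $\nu$. By Lemma 3, it suffices to find $\eta\preceq\nu$ such that either $\eta=\mu$ or (2) holds. We will use the following fact.

*Claim* If $v_\eta=v_\mu$ and $\eta=\theta\nu+A^*\lambda$ for some $\theta\in[0,1]$ and some $\lambda$, then $\eta\preceq\nu$.

*Proof of Claim:* The function $v_\nu$ is finite on $A(\mathcal K)$ because $v_\nu\ge v_\mu$. For $x\in\mathcal K$ and $b=Ax$,

$$\langle\nu-\eta,x\rangle=(1-\theta)\langle\nu,x\rangle-\lambda^Tb\ \ge\ (1-\theta)v_\nu(b)-\lambda^Tb=v_\nu(b)-v_\eta(b)\ \ge\ 0.\qquad\square$$

*Case (I).* After a shift, $\mu=(0,0,c)$ and $\nu=A^*\lambda+(0,0,c')$. For $b=(t,w)\in A(\mathcal K)$, put $r(b)=\sqrt{t^2-\|w\|^2}$. The feasible $z$ form a ball of radius $r(b)$, so

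$$v_\mu(b)=-\|c\|\,r(b),\qquad v_\nu(b)=\lambda^Tb-\|c'\|\,r(b).\tag{3}$$

Suppose $\|c'\|\le\|c\|$, and take $\eta=(0,0,c')$. By (3), $\lambda^Tb\ge0$ whenever $t=\|w\|$. These vectors generate $A(\mathcal K)$ because $w$ is nonempty. Hence $\nu-\eta=A^*\lambda\in\mathcal K^*$.

Suppose $\|c'\|>\|c\|$, and take $\eta=(0,0,\theta c')$ with $\theta=\|c\|/\|c'\|$. Then $\eta\preceq\nu$ by the Claim.

In both situations $d$ is supported on the block $z$, and $[\eta,\eta]\ge-\|c\|^2=[\mu,\mu]$. Thus (2) holds unless $d=0$.

*Case (II).* After a shift, $\mu=(c_0,0,c)$ and $\nu=(c_0',\lambda,c')$. Coercivity gives $c_0>\|c\|$, and $v_\nu(0)\ge v_\mu(0)=0$ gives $c_0'\ge\|c'\|$. Put $\kappa=\sqrt{c_0^2-\|c\|^2}>0$ and $\kappa'=\sqrt{(c_0')^2-\|c'\|^2}$. Taking the infimum over $t$ and $z$ yields

$$v_\mu(w)=\kappa\|w\|,\qquad v_\nu(w)=\lambda^Tw+\kappa'\|w\|.$$

Comparing these at $w$ and $-w$ shows that $\kappa'\ge\kappa$. Take $\theta=\kappa/\kappa'$ and $\eta=\theta(c_0',0,c')$. Then $v_\eta=v_\mu$, and the Claim gives $\eta\preceq\nu$.

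The $w$-block of $d$ vanishes, so $Jd\in\mathrm{Ker}(A)$. Both $\mu$ and $\eta$ lie in $\mathcal K$, and $[\eta,\eta]=[\mu,\mu]=\kappa^2$. By the reverse Cauchy–Schwarz inequality, $[d,d]=2\kappa^2-2[\mu,\eta]<0$ unless $\eta=\mu$.

*Case (III).* After a shift, $\mu=(0,\kappa,0,c)$ and $\nu=A^*\lambda+(0,\kappa',0,c')$. Coercivity gives $\kappa>0$. Every nonzero $(s,w)\in A(\mathcal K)$ has $s>0$, and

$$v_\mu(s,w)=\frac{\kappa\|w\|^2}{2s}-\frac{s\|c\|^2}{2\kappa}.\tag{4}$$

Apply Lemma 1(iii) at $x=(1,\|w\|^2/2,w,0)$ and let $\|w\|\to\infty$. This gives $\kappa'\ge\kappa$. Take

$$\theta=\frac{\kappa}{\kappa'},\qquad\tau=\frac{\|\theta c'\|^2-\|c\|^2}{2\kappa},\qquad\eta=(\tau,\kappa,0,\theta c').$$

By (4), $v_\eta=v_\mu$. Also $\eta-\theta\nu\in\mathrm{Im}(A^*)$, so $\eta\preceq\nu$ by the Claim.

We have $[\eta,\eta]=-\|c\|^2=[\mu,\mu]$ and $Jd=(0,\tau,0,c-\theta c')\in\mathrm{Ker}(A)$. Lastly, $[d,d]=-\|\theta c'-c\|^2$. If this is zero, then $\tau=0$ and $d=0$. □

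Although every valid inequality over $\mathcal L^n$ is sublinear, such an inequality may still have substantial consequences that do not depend on $\mathcal B$. For bounded fibers they amount to one conic quadratic inequality.

**Corollary 1** *Let $(A,\mathcal K)$ have the form (I) with rank at least two, and let $\mu=A^*\lambda+(0,0,c)$. A point $x=(t,w,z)\in\mathcal K$ satisfies $(\nu;\mu_0)$ for every $\nu$ entailed by $\mu$ if and only if*

$$\lambda^TAx-\|c\|\,\|z\|\ge\mu_0 .$$

*Proof* By (3) and Case (I), the vectors entailed by $\mu$ are exactly those of the form $A^*\lambda+(0,0,c')+\xi$ with $\|c'\|\le\|c\|$ and $\xi\in\mathcal K^*$. Minimize their inner product with $x$. □

Conic quadratic cuts are familiar for split and two-term disjunctions [14,17]. The one in Corollary 1 accompanies a valid linear inequality for an arbitrary set $\mathcal B$.

## 5 Characterization of the Cones with Complete Linear Rules

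Completeness does not pass to products. The following example shows that one slack variable can destroy it, and it illustrates the obstruction that we then find in every other cone.

*Example 1* Let $\mathcal K=\mathcal L^3\times\mathbb R_+$, $Ax=(x_1,\,x_3+x_4)$ and $\mu=e_3$. Then $v_\mu(b)=|b_1|$ on $A(\mathcal K)$. For $\varepsilon>0$, define $\nu_\varepsilon$ by

$$\langle\nu_\varepsilon,x\rangle=\frac{\varepsilon}{2}(x_3+x_2)+\frac1{2\varepsilon}(x_3-x_2).$$

On $\mathcal K$ this is at least $\sqrt{x_3^2-x_2^2}\ge|x_1|$, so $\mu$ entails $\nu_\varepsilon$.

Let $Z$ be any linear rule. Each of the points $p^\pm=(\pm1,0,1,0)$ is the only point of $\mathcal K$ with its image under $A$, so $Z^*$ fixes both. The points $q^\pm=(0,\pm1,1,0)$ satisfy $Z^*q^++Z^*q^-=p^++p^-$. Hence $Z^*q^+$ has fourth coordinate $0$, and therefore third coordinate $1$. Thus $\langle Z\mu,q^+\rangle=1$ for every rule, whereas $\langle\nu_\varepsilon,q^+\rangle=\varepsilon$. ◇

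In the example, $q^+$ lies on an extreme ray and has the same image under $A$ as the point $e_4$, at which $\mu$ vanishes. Yet no $Z\mu$ vanishes at $q^+$. The following condition on $\mathcal K$ says that this never happens for two rows and bounded fibers.

**(P)** Whenever $\gamma\in\mathrm{int}(\mathcal K^*)$, $a\in E$, $x\in\mathrm{Ext}(\mathcal K)$, $y\in\mathcal K$ and $\beta\in\mathcal K^*$ satisfy

$$\langle\gamma,x\rangle=\langle\gamma,y\rangle,\qquad\langle a,x\rangle=\langle a,y\rangle,\qquad\langle\beta,y\rangle=0,$$

there is a linear map $Z$ with $Z\mathcal K^*\subseteq\mathcal K^*$, $Z\gamma=\gamma$, $Za=a$ and $\langle Z\beta,x\rangle=0$.

We classify the cones satisfying (P) by means of two lemmas. For $y\in\mathcal K\setminus\{0\}$, consider the face

$$G_y:=\{\beta\in\mathcal K^*:\ \langle\beta,y\rangle=0\}$$

of $\mathcal K^*$. Its extreme rays are extreme rays of $\mathcal K^*$.

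**Lemma 4** *Suppose that (P) holds, and let $y\in\mathcal K\setminus\{0\}$. Each $x\in\mathrm{Ext}(\mathcal K)$ is orthogonal to all but at most one extreme ray of $G_y$. Moreover, $G_y$ is generated by linearly independent vectors.*

*Proof* Let $\beta,\beta'\in\mathrm{Ext}(G_y)$ satisfy $\langle\beta,x\rangle=\langle\beta',x\rangle=1$. We show that $\beta=\beta'$.

Fix $\gamma_0\in\mathrm{int}(\mathcal K^*)$. For $\varepsilon>0$, put $\gamma_\varepsilon=\beta+\varepsilon\gamma_0$, and let $y_\varepsilon$ be the positive multiple of $y$ with $\langle\gamma_\varepsilon,y_\varepsilon\rangle=\langle\gamma_\varepsilon,x\rangle$. The vector $a=\beta'-\beta$ is orthogonal to both $x$ and $y_\varepsilon$. Applying (P) to $(\gamma_\varepsilon,a,x,y_\varepsilon,\beta)$ gives a map $Z_\varepsilon$ with

$$0\preceq Z_\varepsilon\beta\preceq Z_\varepsilon\gamma_\varepsilon=\beta+\varepsilon\gamma_0,\qquad\langle Z_\varepsilon\beta,x\rangle=0 .$$

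So $Z_\varepsilon\beta$ stays bounded as $\varepsilon\to0$, and each limit point $\xi$ satisfies $0\preceq\xi\preceq\beta$ and $\langle\xi,x\rangle=0$. Since $\beta$ is extreme, $\xi$ is a multiple of $\beta$, and hence $\xi=0$. Therefore

$$Z_\varepsilon\beta'=Z_\varepsilon\beta+a\ \longrightarrow\ \beta'-\beta .$$

It follows that $\beta\preceq\beta'$. Extremality of $\beta'$ and the normalization at $x$ give $\beta=\beta'$.

For the second statement, choose one generator on each extreme ray of $G_y$. Each generator has a positive inner product with some $x\in\mathrm{Ext}(\mathcal K)$, and this $x$ is orthogonal to all the other generators. Thus the generators are linearly independent. □

**Lemma 5** *Suppose that (P) holds. Let $\alpha_1,\alpha_2\in\mathcal K^*$ and $x,x'\in\mathrm{Ext}(\mathcal K)$ satisfy*

$$\langle\alpha_1,x\rangle=\langle\alpha_1,x'\rangle=1,\qquad\langle\alpha_2,x\rangle=\langle\alpha_2,x'\rangle=0 .$$

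*Assume also that*

*(a) the set $W:=\{w\in\mathcal K:\langle\alpha_1,w\rangle=0,\ \langle\alpha_2,w\rangle=1\}$ is nonempty;*

*(b) every $\xi\in G_x$ such that $\xi\preceq M(\alpha_1+\alpha_2)$ for some $M>0$ belongs to $G_{x'}$.*

*Then $x=x'$.*

*Proof* Let $\gamma\in\mathrm{int}(\mathcal K^*)$ be arbitrary, and let $w$ minimize $\langle\gamma,\cdot\rangle$ over $W$. Put $t=\langle\gamma,x\rangle/\langle\gamma,w\rangle>0$ and $a=t\alpha_1+\alpha_2$. Then $\langle a,x\rangle=t=\langle a,tw\rangle$, so (P) applies to $(\gamma,a,x,tw,\alpha_1)$. Let $Z$ be the resulting map.

We have $Z\alpha_1\in G_x$ and $tZ\alpha_1\preceq Za=a$. By (b), $\langle\alpha_1,Z^*x'\rangle=0$. Hence

$$\langle\alpha_2,Z^*x'\rangle=\langle a,Z^*x'\rangle=\langle a,x'\rangle=t,$$

that is, $Z^*x'\in tW$. By the choice of $w$,

$$\langle\gamma,x'\rangle=\langle\gamma,Z^*x'\rangle\ge t\langle\gamma,w\rangle=\langle\gamma,x\rangle .$$

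Since $\gamma$ was arbitrary, $x'-x\in\mathcal K$. Extremality of $x'$ and the normalization by $\alpha_1$ give $x=x'$. □

The last part of the next proof uses an identity between three boundary points and their supporting hyperplanes. The idea of recognizing a conic from such an identity comes from Segre's lemma of tangents [21].

**Proposition 4** *A regular cone satisfying (P) is isomorphic to $\mathbb R^n_+$ or to $\mathcal L^n$.*

*Proof* Every regular cone of dimension at most two is isomorphic to an orthant, so let $n\ge3$.

*Case 1: some $G_y$ with $y\ne0$ has two distinct extreme rays.* Let $\alpha_1,\alpha_2$ generate them. We show that exactly one extreme ray of $\mathcal K$ is not orthogonal to $\alpha_1$. There is at least one, because $\alpha_1\neq0$.

Let $x,x'\in\mathrm{Ext}(\mathcal K)$ satisfy $\langle\alpha_1,x\rangle=\langle\alpha_1,x'\rangle=1$. By Lemma 4, both are orthogonal to $\alpha_2$. Likewise, any $w\in\mathrm{Ext}(\mathcal K)$ with $\langle\alpha_2,w\rangle=1$ is orthogonal to $\alpha_1$. This gives assumption (a) of Lemma 5.

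For (b), suppose $0\preceq\xi\preceq M(\alpha_1+\alpha_2)$. Then $\xi$ and $M(\alpha_1+\alpha_2)-\xi$ both lie in $G_y$. The generators of $G_y$ are linearly independent, so $\xi=s_1\alpha_1+s_2\alpha_2$. Thus $\langle\xi,x\rangle=s_1=\langle\xi,x'\rangle$, and (b) holds. Lemma 5 yields $x=x'$.

Now let $\beta\in\mathcal K^*$. The vector $\beta-\langle\beta,x\rangle\alpha_1$ vanishes at $x$ and agrees with $\beta$ on all other extreme rays of $\mathcal K$. It therefore lies in $G_x$, and so $\mathcal K^*=\mathbb R_+\alpha_1+G_x$. By Lemma 4, $G_x$ has linearly independent generators. They are orthogonal to $x$, while $\alpha_1$ is not. Hence $\mathcal K^*$ has linearly independent generators, and $\mathcal K$ is isomorphic to $\mathbb R^n_+$.

*Case 2: for every $x\in\partial\mathcal K\setminus\{0\}$, the face $G_x$ is a ray.* Let $\beta_x$ denote a generator of this ray.

*Claim 1* For every $\beta\in\partial\mathcal K^*\setminus\{0\}$, the face $\{x\in\mathcal K:\langle\beta,x\rangle=0\}$ is a ray.

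*Proof of Claim 1:* This face is nonzero. Let $x,x'$ lie on extreme rays of it, so that $G_x=G_{x'}=\mathbb R_+\beta$. Put $\alpha_2=\beta$, and choose $\alpha_1\in\partial\mathcal K^*$ outside $\mathbb R_+\beta$. Then $\alpha_1$ is positive at $x$ and $x'$, and we rescale these points so that both values equal one.

There is a nonzero $w\in\mathcal K$ orthogonal to $\alpha_1$. Since $G_w=\mathbb R_+\alpha_1$, we have $\langle\alpha_2,w\rangle>0$. So assumption (a) of Lemma 5 holds. Assumption (b) holds because $G_x=G_{x'}$. Hence $x=x'$. □

In particular, $\langle\beta_x,y\rangle>0$ for every $y\in\mathcal K$ that is not a multiple of $x$.

*Claim 2* If $x,y,z$ generate three distinct rays of $\partial\mathcal K$, then

$$\langle\beta_x,y\rangle\langle\beta_y,z\rangle\langle\beta_z,x\rangle=\langle\beta_y,x\rangle\langle\beta_z,y\rangle\langle\beta_x,z\rangle.\tag{5}$$

*Proof of Claim 2:* Each of the six vectors occurs once on each side, so we may rescale them. Scale $y$ so that $\langle\beta_z,x\rangle=\langle\beta_z,y\rangle$. Then scale $\beta_x$ and $\beta_y$ so that $\langle\beta_x,y\rangle=\langle\beta_y,x\rangle=1$. It remains to prove $\langle\beta_y,z\rangle=\langle\beta_x,z\rangle$.

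The vector $\gamma=\beta_x+\beta_y$ is positive on $\mathcal K\setminus\{0\}$, and it takes the value one at both $x$ and $y$. Apply (P) to $(\gamma,\beta_z,x,y,\beta_y)$, noting that $x$ is extreme by Claim 1. The resulting map satisfies $Z\beta_y\in G_x$, so $Z\beta_y=c\beta_x$ for some $c\ge0$. Evaluating $Z\beta_x=\gamma-c\beta_x\in\mathcal K^*$ at $y$ gives $c\le1$.

Since $Z\beta_z=\beta_z$, the point $Z^*z\in\mathcal K$ is orthogonal to $\beta_z$. By Claim 1 it is a multiple of $z$, and $Z\gamma=\gamma$ forces $Z^*z=z$. Consequently,

$$\langle\beta_y,z\rangle=\langle Z\beta_y,z\rangle=c\langle\beta_x,z\rangle\le\langle\beta_x,z\rangle .$$

Our normalization is symmetric in $x$ and $y$. Exchanging them gives the opposite inequality. □

Let $\Gamma$ contain one generator of each ray of $\partial\mathcal K$, and fix $z\in\Gamma$ and $\beta_z$. For every other $x\in\Gamma$, scale $\beta_x$ so that $\langle\beta_x,z\rangle=\langle\beta_z,x\rangle$. Cancelling positive factors in (5), we obtain

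$$\langle\beta_x,y\rangle=\langle\beta_y,x\rangle\qquad\forall x,y\in\Gamma.\tag{6}$$

Choose a basis $x^1,\dots,x^n\in\Gamma$ of $E$, and define a linear map by $Qx^i=\beta_{x^i}$. It is self-adjoint by (6). For any $x\in\Gamma$ and all $i$,

$$\langle Qx,x^i\rangle=\langle\beta_{x^i},x\rangle=\langle\beta_x,x^i\rangle,$$

so $Qx=\beta_x$. Hence $\langle Qx,x\rangle=0$ on $\partial\mathcal K$, and $Q$ maps $\partial\mathcal K$ onto $\partial\mathcal K^*$. Both cones are generated by their boundaries. Thus $Q\mathcal K=\mathcal K^*$, and $Q$ is invertible.

Fix $e\in\mathrm{int}(\mathcal K)$. Then $Qe\in\mathrm{int}(\mathcal K^*)$. With $H=\{h:\langle Qe,h\rangle=0\}$, the set $\mathcal K\cap(e+H)$ is therefore a compact base of $\mathcal K$. For each nonzero $h\in H$, the half-line $e+\mathbb R_+h$ leaves $\mathcal K$ at a point $e+th$ with $t>0$, and there

$$0=\langle Q(e+th),e+th\rangle=\langle Qe,e\rangle+t^2\langle Qh,h\rangle .$$

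So $-\langle Qh,h\rangle$ is positive definite on $H$, and the base equals the ellipsoid $\{e+h:\ h\in H,\ -\langle Qh,h\rangle\le\langle Qe,e\rangle\}$. Hence $\mathcal K$ is isomorphic to $\mathcal L^n$. □

We can now prove our main result.

**Theorem 1** *Let $\mathcal K$ be a regular cone of dimension $n$.*

*(a) If $\mathcal K$ is isomorphic to $\mathbb R^n_+$ or $\mathcal L^n$, then $(A,\mathcal K)$ is complete for every linear map $A$.*

*(b) Otherwise there is a map $A:E\to\mathbb R^2$ with bounded fibers and the following property. For every $\rho\ge1$ there are $\mu,\nu\in\mathrm{int}(\mathcal K^*)$ such that $\mu$ entails $\nu$, but no $Z\in\mathcal Z(A,\mathcal K)$ satisfies $Z\mu\preceq\rho\nu$. In particular, $(A,\mathcal K)$ is not complete.*

*Proof* Part (a) follows from Propositions 2 and 3.

For (b), Proposition 4 provides data $(\gamma,a,\bar x,\bar y,\beta)$ for which (P) fails. Scale $\bar x$ and $\bar y$ together so that $\langle\gamma,\bar x\rangle=1$. The map $Ax=(\langle\gamma,x\rangle,\langle a,x\rangle)$ has bounded fibers, so $\mathcal Z(A,\mathcal K)$ is compact. It contains the identity, and the failure of (P) gives

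$$\delta:=\min\{\langle Z\beta,\bar x\rangle:\ Z\in\mathcal Z(A,\mathcal K)\}>0 .$$

On the other hand, $v_\beta(A\bar x)=0$, because $A\bar y=A\bar x$ and $\langle\beta,\bar y\rangle=0$.

The cone $A(\mathcal K)$ is generated by a compact segment and is thus polyhedral. A convex function that is finite on a polyhedron is upper semicontinuous relative to it [20, Theorems 10.2 and 20.5]. So Lemma 2 applies to $\beta$ and $\bar x$. Since $\bar x$ is extreme, all the points $x^i$ in that lemma are multiples of $\bar x$, and $v_\beta(Ax^i)=0$. Taking $\varepsilon=\delta/(2\rho)$, we obtain a vector $\nu'$ entailed by $\beta$ with $\langle\nu',\bar x\rangle\le\varepsilon$. As $v_\beta\ge0$, Lemma 1 shows that $\nu'\in\mathcal K^*$.

Put $\mu=\beta+\varepsilon\gamma$ and $\nu=\nu'+\varepsilon\gamma$. Both lie in $\mathrm{int}(\mathcal K^*)$, and $\mu$ entails $\nu$ by Remark 1. For every linear rule $Z$,

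$$\langle Z\mu,\bar x\rangle\ge\delta+\varepsilon>2\rho\varepsilon\ge\rho\langle\nu,\bar x\rangle .\qquad\square$$

Part (b) has a direct reading in terms of cuts. For $\mathcal B=\{b\in A(\mathcal K):v_\mu(b)\ge1\}$, both $(\mu;1)$ and $(\nu;1)$ separate the origin from the nonempty set $\mathcal S(A,\mathcal K,\mathcal B)$. The point $\hat x=\bar x/(\delta+\varepsilon)$ satisfies all of the cuts $(Z\mu;1)$ at once, yet $\langle\nu,\hat x\rangle<1/\rho$. By Proposition 1, the number of rows cannot be reduced.

*Remark 3* For products of an orthant and a second-order cone, with the number of rows unrestricted, no polynomially checkable certificate of entailment exists unless NP = coNP. This follows from the standard hardness argument for containment of a cube (compare [3]).

Let $G$ be the signed edge-node incidence matrix of a graph with $m$ nodes and $\ell\ge1$ edges. Take $\mathcal K=\mathbb R^{2m}_+\times\mathcal L^{\ell+1}$ and $A^*\lambda=(\lambda,-\lambda,G\lambda,0)$. Given an integer $k\ge0$, choose a rational $r\ge0$ with $4k\le r^2<4k+4$, and put $\mu=(\mathbf 1,\mathbf 1,0,2\ell)$ and $\nu=(\mathbf 1,\mathbf 1,0,r)$. Then $D_\mu=[-1,1]^m$ and $D_\nu=\{\lambda\in D_\mu:\|G\lambda\|\le r\}$. The maximum of $\|G\lambda\|^2$ over the cube is four times the size of a maximum cut. By Lemma 1, $\mu$ entails $\nu$ exactly when every cut of the graph has at most $k$ edges. ◇

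## 6 Relation between Linear Rules and Convex Hulls

Entailment has a counterpart for points. Given $A$ and $x,y\in\mathcal K$, we say that $y$ *follows* $x$ if, for every $\mathcal B$,

$$x\in\mathrm{conv}(\mathcal S(A,\mathcal K,\mathcal B))\quad\Longrightarrow\quad y\in\mathrm{conv}(\mathcal S(A,\mathcal K,\mathcal B)).$$

In other words, no disjunction on $Ax$ can remove $y$ without also removing $x$. For every linear rule $Z$, the point $Z^*x$ follows $x$.

Over the orthant, the converse is a form of the Blackwell–Sherman–Stein theorem [4,22], which turns a comparison by convex tests into a nonnegative matrix. Quantum versions of that theorem use a weaker class of maps [5], and positive maps are known not to suffice there [16]. The next result determines the cones for which the converse holds in our setting.

**Theorem 2** *For a regular cone $\mathcal K$ of dimension $n$, the following are equivalent.*

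*(i) $\mathcal K$ is isomorphic to $\mathbb R^n_+$ or $\mathcal L^n$.*

*(ii) For every $A$ with bounded fibers and all $x,y\in\mathcal K$ such that $y$ follows $x$, there is $Z\in\mathcal Z(A,\mathcal K)$ with $y=Z^*x$.*

*(iii) Statement (ii) holds for all maps $A:E\to\mathbb R^2$ with bounded fibers.*

*Proof* Clearly (ii) implies (iii).

Assume (iii). Let $(\gamma,a,x,y,\beta)$ be as in (P), and let $A$ have rows $\gamma$ and $a$. Suppose that $x$ is a convex combination, with positive weights $p_i$, of points of $\mathcal S(A,\mathcal K,\mathcal B)$. Since $x$ is extreme, these points have the form $s_ix$ with $s_i\ge0$ and $\sum_ip_is_i=1$. Because $Ay=Ax$, the points $s_iy$ also lie in $\mathcal S(A,\mathcal K,\mathcal B)$, and $y=\sum_ip_is_iy$. So $y$ follows $x$, and $y=Z^*x$ for some linear rule $Z$. Then $\langle Z\beta,x\rangle=\langle\beta,y\rangle=0$. Thus (P) holds, and Proposition 4 gives (i).

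Assume (i), and let $y$ follow $x$. Taking $\mathcal B=\{Ax\}$ shows that $Ay=Ax$. If $x=0$, then $y=0$ and we are done. So let $x\neq0$, and suppose that $y$ lies outside the compact convex set $\{Z^*x:Z\in\mathcal Z(A,\mathcal K)\}$. Then some $\mu$ satisfies

$$\langle\mu,y\rangle<h:=\min\{\langle Z\mu,x\rangle:\ Z\in\mathcal Z(A,\mathcal K)\}.$$

Adding a vector of $\mathrm{Im}(A^*)$ to $\mu$ changes both sides equally. We may therefore assume that $\mu\in\mathrm{int}(\mathcal K^*)$.

The function $v_\mu$ is continuous on $A(\mathcal K)$. For the orthant it is polyhedral. For $\mathcal L^n$, bounded fibers put us in form (I), where it is given by the second formula in (3), whether or not $w$ is empty. Apply Lemma 2 with $0<\varepsilon<h-\langle\mu,y\rangle$. By Theorem 1(a), the resulting $\nu$ satisfies $\langle\nu,x\rangle\ge h$. Hence the decomposition $x=\sum_ix^i$ satisfies

$$\mu_0:=\sum_iv_\mu(Ax^i)\ge h-\varepsilon>\langle\mu,y\rangle .$$

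Each $v_\mu(Ax^i)$ is positive, because $Ax^i\ne0$, the infimum is attained, and $\mu\in\mathrm{int}(\mathcal K^*)$. Put $p_i=v_\mu(Ax^i)/\mu_0$ and $\mathcal B=\{Ax^i/p_i: i=1,\dots,k\}$. Then $x=\sum_ip_i(x^i/p_i)$ lies in $\mathrm{conv}(\mathcal S(A,\mathcal K,\mathcal B))$. Moreover, $v_\mu=\mu_0$ on $\mathcal B$, so $(\mu;\mu_0)$ is valid. This inequality cuts off $y$, which contradicts the assumption that $y$ follows $x$. □

## References

1. G. Aubrun, L. Lami, C. Palazuelos, and M. Plávala. Entangleability of cones. *Geometric and Functional Analysis*, 31:181–205, 2021.
2. A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization.* SIAM, Philadelphia, 2001.
3. A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM Journal on Optimization*, 12:811–833, 2002.
4. D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.
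5. F. Buscemi. Comparison of quantum statistical models: equivalent conditions for sufficiency. *Communications in Mathematical Physics*, 310:625–647, 2012.
6. M. Conforti, G. Cornuéjols, A. Daniilidis, C. Lemaréchal, and J. Malick. Cut-generating functions and $S$-free sets. *Mathematics of Operations Research*, 40:276–301, 2015.
7. G. Cornuéjols, L. Wolsey, and S. Yıldız. Sufficiency of cut-generating functions. *Mathematical Programming*, 152:643–651, 2015.
8. T. Fritz, T. Netzer, and A. Thom. Spectrahedral containment and operator systems with finite-dimensional realization. *SIAM Journal on Applied Algebra and Geometry*, 1:556–574, 2017.
9. J.W. Helton, I. Klep, and S. McCullough. The matricial relaxation of a linear matrix inequality. *Mathematical Programming*, 138:401–445, 2013.
10. E.L. Johnson. Characterization of facets for multiple right-hand side choice linear programs. *Mathematical Programming Study*, 14, 1981.
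11. S. Kakutani. Some characterizations of Euclidean space. *Japanese Journal of Mathematics*, 16:93–97, 1939.
12. F. Kılınç-Karzan. On minimal valid inequalities for mixed integer conic programs. *Mathematics of Operations Research*, 41:477–510, 2016.
13. F. Kılınç-Karzan and D.E. Steffy. On sublinear inequalities for mixed integer conic programs. *Mathematical Programming*, 159:585–605, 2016.
14. F. Kılınç-Karzan and S. Yıldız. Two-term disjunctions on the second-order cone. *Mathematical Programming*, 154:463–491, 2015.
15. V. Leclère. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389, 2026.
16. K. Matsumoto. An example of a quantum statistical model which cannot be mapped to a less informative one by any trace preserving positive map. arXiv preprint, 2014.
17. S. Modaresi, M.R. Kılınç, and J.P. Vielma. Intersection cuts for nonlinear integer programming: convexification techniques for structured sets. *Mathematical Programming*, 155:575–611, 2016.
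18. L. Nachbin. A theorem of the Hahn–Banach type for linear transformations. *Transactions of the American Mathematical Society*, 68:28–46, 1950.
19. R.R. Phelps. *Lectures on Choquet's Theorem*, second edition. Lecture Notes in Mathematics 1757, Springer, 2001.
20. R.T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.
21. B. Segre. Ovals in a finite projective plane. *Canadian Journal of Mathematics*, 7:414–416, 1955.
22. S. Sherman. On a theorem of Hardy, Littlewood, Pólya, and Blackwell. *Proceedings of the National Academy of Sciences*, 37:826–831, 1951.
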